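# A third transition in the Rosenzweig–Porter model with random fractal disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-site energies of fractal dimension $0<d<1$ were predicted to stretch the fractal phase of the $L\times L$ Rosenzweig–Porter model to $1<\gamma<2/d$, with eigenstates of dimension $D=(2-d\gamma)/(2-d)$. We ask whether every eigenstate in this phase is extended. For Gaussian orthogonal hopping and independent Pareto level spacings, we prove that almost all eigenstates have dimension $D$, but that the phase splits at its midpoint $\gamma_*=1/2+1/d$. Below $\gamma_*$ all states are extended, and the smallest dimension is $2D-1$. Above it, $L^{1-2D+o(1)}$ states are localized on single sites throughout the spectrum. In the critical window, the number of states with a peak above a fixed height has an explicit compound Poisson limit. The spectrum-averaged moments are multifractal exactly for $q>3$. The exponents follow from a theorem on general independent spacings under a mild scaling assumption, which also covers log-normal disorder.

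**Introduction:** The Rosenzweig–Porter (RP) model [1] is the $L\times L$ matrix

$$H_{mn}=h_n\delta_{mn}+L^{-\gamma/2}M_{mn}.\tag{1}$$

In this paper $M$ belongs to the Gaussian orthogonal ensemble, with $\mathbb E M_{mn}^2=1+\delta_{mn}$, and is independent of $h$. For regular disorder and $1<\gamma<2$, a bulk eigenstate occupies $L^{2-\gamma}$ sites [2]. This is now a theorem [3,4], and for unitary hopping even the extreme intensities of a bulk state are known [5].

Sarkar, Ghosh and Khaymovich [6] took the $h_n$ from a fractal set. They used the middle-thirds Cantor set, the random Cantor set of Altshuler and Kravtsov [7], which has independent Pareto spacings, and a log-normal variant. Their cavity calculation moves the Anderson transition to $\gamma=2/d$ for a set of dimension $d$, and they report one fractal dimension for all moments $q>1/2$. For the middle-thirds set they check numerically that all eigenstates look alike. For the random sets they average over eigenstates.

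A random Cantor set, however, contains small groups of levels with unusually wide gaps on both sides. Do these groups join the fractal phase? We show that some do not, and that they produce a further sharp transition.

The closest rigorous work is that of Cipolloni, Erdős and Henheik [8]. They bound all eigenvectors of an arbitrarily deformed Wigner matrix by the solution of a Dyson equation, which must then be solved for each model. Here we obtain matching upper and lower counts of the exceptional states for singular random diagonals, and their limit law in the Pareto case. Coexistence of localized and extended states is known near spectral edges [8,9], and the semilocalized phase of critical Erdős–Rényi graphs [10] is a close analogue of ours. In our case no mobility edge separates the two kinds of states.

**Summary of Results:** Let $\psi_i$ be the normalized eigenvectors, and put

$$p_{in}=\psi_i(n)^2,\qquad \mathrm{IPR}_q(\psi_i)=\sum_np_{in}^q=L^{-(q-1)D_q(\psi_i)}.$$

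The dimension $D_q(\psi)$, defined by limits at $q=1,\infty$, is nonincreasing in $q$. In particular $\|\psi\|_\infty^2=L^{-D_\infty(\psi)}$.

Let the spacings $s_n=h_{n+1}-h_n\ge0$ be independent copies of a variable $s$ whose law depends on $L$, and write $T(r)=\mathbb P(s>r)$. Choose a miniband width $\Gamma$ and size $K$ such that

$$K=L^\gamma\Gamma^2,\qquad K\,\mathbb E\min(s/\Gamma,1)\asymp1.\tag{2}$$

This is the self-consistency condition of [6]. We assume that, for some $0<D<1$ and finite $\kappa$,

$$K=L^{D+o(1)},\qquad T(\Gamma\ln^cL)=L^{-\kappa+o(1)}\quad\text{for each fixed }c\in\mathbb R.\tag{3}$$

By (2), $\kappa\ge D$. The next statements hold with probability tending to one, and $o(1)$ tends to zero in probability.

**Theorem 1.** *Assume (2) and (3).*

*(a) All but $o(L)$ eigenstates have $D_q(\psi)=D+o(1)$ for all $q\in[1/2,\infty]$.*

*(b) For fixed $0<\theta<D$, the number $N(\theta)$ of eigenstates with $D_\infty(\psi)\le\theta$ is*

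$$N(\theta)=\begin{cases}0,&\theta<2\kappa-1,\\ L^{1-2\kappa+2\theta+o(1)},&\theta>2\kappa-1.\end{cases}$$

*(c) If $\kappa<1/2$, then $L^{1-2\kappa+o(1)}$ eigenstates have weight at least $1-1/\ln L$ on one site. The same count holds if that site must lie in a prescribed range of $\varepsilon L$ consecutive indices, with $\varepsilon>0$ fixed.*

*(d) For fixed $q>1$, we have $L^{-1}\sum_i\mathrm{IPR}_q(\psi_i)=L^{-\tau_q+o(1)}$, where*

$$\tau_q=\begin{cases}(q-1)D,&q\le3,\\ \min\{(q-1)D,\ 2\kappa+(q-3)(2\kappa-1)_+\},&q\ge3.\end{cases}$$

The Pareto law is $T(r)=\min(1,r^{-d}/L)$ with $0<d<1$. For $1<\gamma<2/d$ it has $\kappa=D=(2-d\gamma)/(2-d)$, which gives three conclusions.

1. The dimension predicted in [6] is correct for almost every eigenstate.
2. Complete delocalization ends at $D=1/2$, that is, at
$$\gamma_*=\frac12+\frac1d.$$
More precisely, $\min_iD_\infty(\psi_i)\to(2D-1)_+$.
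3. Throughout the fractal phase, the averaged dimension $\tau_q/(q-1)$ equals $D$ for $1<q\le3$ and is strictly decreasing for $q>3$. The exponent at $q=2$ therefore does not detect the transition.

For the Pareto law we also determine the constants. Write $\Gamma_E$ for Euler's Gamma function, and set

$$\alpha=2-d,\qquad\beta=\frac d\alpha,\qquad c_d=\big[\alpha^2\Gamma_E(1-d)\big]^\beta\,\frac{\Gamma_E(1-d)\,\Gamma_E(1/\alpha)}{\Gamma_E((1-d)/\alpha)},\qquad A_d=c_d^2\,\frac{\Gamma_E(1+\beta)^2}{\Gamma_E(1+2\beta)}.$$

Fix $0<w<1$, and let $N_w$ count the eigenstates with $\|\psi\|_\infty^2>w$. Let $Z\in[0,1]$ satisfy $\mathbb P(Z>z)=(1-z)^{2\beta}$, and let $U$ be an independent Haar orthogonal $k\times k$ matrix. Define $\xi_k$ as the number of columns $j$ with $Z\max_nU_{nj}^2>w$.

**Theorem 2.** *Take Pareto spacings with $0<d<1$ and no upper cutoff.*

*(a) If $\gamma=\gamma_*+t/\ln L$ with $t\in\mathbb R$ fixed, then $N_w$ converges in law to*

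$$\sum_{k\ge1}\sum_{j=1}^{\Pi_k}\xi_{k,j}.$$

*Here each $\Pi_k$ is Poisson with mean $A_de^{2\beta t}$, each $\xi_{k,j}$ is a copy of $\xi_k$, and all these variables are independent.*

*(b) If $\gamma_*<\gamma<2/d$ is fixed, then $N_w/L^{1-2D}\to A_d\sum_{k\ge1}\mathbb E\xi_k\in(0,\infty)$ in probability.*

The index $k$ is the size of an island of consecutive levels. Such an island binds $k$ states, each of which keeps weight $Z$ on it. Islands of every fixed size turn out to be equally abundant.

We first prove Theorem 1 and apply it to the diagonals of [6]. We then prove Theorem 2. Four lemmas are proved in the supplementary material at the end.

**Analytical count of the eigenstates:** The heuristic is short. An island needs two gaps of width $\Gamma$. There are about $LkT(\Gamma)^2$ islands with between $k$ and $2k$ levels, and each binds about $k$ states. The main task is to show that no other arrangement of levels does better.

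Multiply all energies by $L^{\gamma/2}$, so that $H=\operatorname{diag}(h)+M$ and $\Gamma=\sqrt K$. Put

$$\Phi=\ln^4L,\qquad F(\omega)=\sum_n\frac1{|h_n-\omega|^2},\qquad\rho(u,r)=\#\{n:|h_n-u|\le r\}.$$

Constants $C,c>0$ do not depend on $L$, which is taken large.

**Lemma 1.** *For any deterministic $h$, with probability at least $1-L^{-10}$ there are points $\omega_i$ in the upper half-plane with the following properties.*

*(i) $p_{in}\le2\Phi/|h_n-\omega_i|^2$ for all $i,n$.*

*(ii) $F(\omega_i)+\max_np_{in}\le1+C/\sqrt{\ln L}$ for all $i$.*

*(iii) For all $u\in\mathbb R$ and $r>0$, at most $16r^2$ states have $|\omega_i-u|\le r$, and their eigenvalues lie within $7r$ of each other.*

Part (i) is a Gaussian variant of [8, Corollary 2.4]. Part (ii) is a finite-size form of Biane's description of the subordination domain [11], and it spares us from solving the Dyson equation.

**Lemma 2.** *On the event of Lemma 1, suppose that $F(u+\mathrm iR)\le\Phi^{-2}$ for some $u\in\mathbb R$ and $R>0$.*

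*(i) Each state with $|\omega_i-u|\le R$ has weight at most $10/\Phi$ on $\{n:|h_n-u|>2R\}$.*

*(ii) If $|h_m-u|\le R/2$, then $\sum_{i:|\omega_i-u|>R}p_{im}\le80/\Phi$.*

*Upper bound.* Let $1\le k\le L^\theta$ with $\theta<D$, and put

$$\ell=\lceil16\Phi k\rceil,\qquad J=\lfloor K/\Phi^4\rfloor,\qquad b_n=\sqrt n/\Phi.$$

Since $F(\omega_i)\le2$,

$$\rho(h_m,r)\le8r^2\qquad\text{whenever }r\ge|h_m-\omega_i|.\tag{4}$$

Suppose that $p_{im}\ge1/k$. Then $|h_m-\omega_i|\le\sqrt{\ell/8}$ by Lemma 1(i). Taking $r=\sqrt{n/8}$ in (4) gives

$$|h_{m\pm n}-h_m|>\sqrt{n/8}\qquad(n\ge\ell),\tag{5}$$

whenever the site $m\pm n$ exists.

Small spacings cannot produce this growth. Indeed, (2) gives

$$T(b_n)\le\mathbb E\min(s/b_n,1)\le\frac{C\Phi}{\sqrt{nK}}\qquad(n\le J).\tag{6}$$

A sum of $n\le J$ copies of $\min(s/b_n,1)$ thus has mean at most $C/\Phi$. By Chernoff's bound it exceeds $\Phi/\sqrt8$ with probability at most $Ce^{-\Phi/\sqrt8}$. Also $JT(b_J)\le C/\Phi$. So, with probability tending to one:

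- every $n\le J$ consecutive spacings satisfy $\sum\min(s_j,b_n)\le\sqrt{n/8}$;
- none of the first or last $3J$ spacings exceeds $b_J$.

On this event, (5) implies that for every $n\in[\ell,J]$, one of the first $n$ spacings on each side of $m$ exceeds $b_n$. In particular, $m$ is at least $2J$ sites from both ends.

Consider the maximal interval of sites around $m$ whose inner spacings are at most $b_\ell$. It has at most $2\ell$ sites, and its energies span at most $2\sqrt{\ell/8}\le\sqrt\ell$. The spacings $s'_1,s'_2,\dots$, read outward from either of its ends, satisfy

$$\max(s'_1,\dots,s'_n)>b_n\qquad\text{for all }1\le n\le J.\tag{7}$$

Call any interval of at most $2\ell$ sites that satisfies (7) on both sides a *candidate*. We have assigned each state with $\|\psi_i\|_\infty^2\ge1/k$ to a candidate whose first level is within $2\sqrt\ell$ of $\omega_i$. By Lemma 1(iii), each candidate receives at most $64\ell$ states.

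To bound the probability of (7), list the record times $1=n_1<\dots<n_j\le J$ of the sequence $s'$, stopping at the first record above $b_J$. Then $s'_{n_a}>b_{n_{a+1}-1}$ for $a<j$, and $s'_{n_j}>b_J$. Summing over all possible lists and using (6), we get

$$\mathbb P\big(\text{(7)}\big)\le T(b_J)\prod_{n<J}\big(1+T(b_n)\big)\le2T(b_J).\tag{8}$$

Thus cascades of growing gaps are no more likely than a single wide gap.

The two sides of an interval are independent, so the expected number of candidates is at most $8L\ell\,T(b_J)^2$. For $k=L^\theta$ this is $L^{1-2\kappa+\theta+o(1)}$, because $b_J\sim\Gamma/\Phi^3$. Markov's inequality gives $N(\theta)\le L^{1-2\kappa+2\theta+o(1)}$ for every $0<\theta<D$, and $N(\theta)=0$ for $\theta<2\kappa-1$. Letting $\theta\downarrow0$ gives the upper bound in (c).

*Lower bound.* Apply Wald's identity to the walk with steps $\min(s,\Gamma)$. Its mean step is at least $c/\Gamma$, so

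$$\mathbb E\rho(h_m,r)\le\min\{L,\ C(r+\Gamma)\Gamma\}.$$

Set $R=\Phi^3\Gamma$ and $\Sigma_m=\sum_n(|h_n-h_m|+R)^{-1}$. Integration over $r$ yields

$$\mathbb EF(h_m+\mathrm iR)\le C\Phi^{-3},\qquad\mathbb E\Sigma_m\le C\Gamma\ln L.\tag{9}$$

Take $k=\lfloor L^\theta/4\rfloor$ with $\theta>2\kappa-1$ for (b), and $k=1$ for (c). Count the intervals with between $k$ and $2k-1$ sites whose two bounding spacings exceed $4R$. The mean count is $(1+o(1))LkT(4R)^2$, which tends to infinity. Each interval shares a bounding spacing with at most $4k$ others, and $kT(4R)\to0$. The variance is therefore at most twice the mean, and the count concentrates.

Call such an interval *good* if its energies span at most $\Gamma$ and $F(u+\mathrm iR)\le\Phi^{-2}$, where $u$ is its first level. Condition on the two wide spacings. The first requirement fails with probability at most $Ck/K$, by (2). The second fails with probability at most $C/\Phi$, by (9), since enlarging spacings only decreases $F(u+\mathrm iR)$. Hence all but a vanishing fraction of the intervals are good. Good intervals are disjoint.

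By Lemma 2(i), every state with $|\omega_i-u|\le R$ has weight at least $1-10/\Phi$ on the good interval. Summing Lemma 2(ii) over the interval, and using $\sum_ip_{im}=1$, shows that there are at least $k(1-80/\Phi)$ such states. Altogether,

$$\#\{i:\ \psi_i\text{ has weight}\ge1-10/\Phi\text{ on fewer than }2k\text{ sites}\}\ \ge\ (1-o(1))Lk^2T(4R)^2.\tag{10}$$

This proves (b) and (c), since the construction can be confined to any $\varepsilon L$ consecutive sites.

*Typical states.* By (9), all but $o(L)$ sites $m$ satisfy $F(h_m+\mathrm iR)\le\Phi^{-2}$ and $\Sigma_m\le\Phi\Gamma$. Summing Lemma 2(ii) over these sites shows that all but $o(L)$ states have $|\omega_i-h_m|\le R$ for one such $m$. For these states, use Cauchy–Schwarz within distance $2R$ of $h_m$ and Lemma 1(i) beyond it:

$$\sum_n|\psi_i(n)|\le\sqrt{3R\Sigma_m}+C\sqrt\Phi\,\Sigma_m\le C\Phi^2\sqrt K.$$

Hence $D_{1/2}(\psi_i)\le D+o(1)$. The upper bound gives $N(\theta)=o(L)$ for every $\theta<D$. Monotonicity in $q$ now proves (a).

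*Moments.* We have $\mathrm{IPR}_q(\psi)\le\|\psi\|_\infty^{2(q-1)}$, while the states in (10) have $\mathrm{IPR}_q\ge c\,k^{1-q}$. Applying (a), (b) and (10) on an arbitrarily fine finite mesh of $\theta$ gives

$$1-\tau_q=\max\Big\{1-(q-1)D,\ \sup_{(2\kappa-1)_+<\theta<D}\big[1-2\kappa+(3-q)\theta\big]\Big\},$$

where an empty supremum is omitted. Since $\kappa\ge D$, this is (d). ∎

**Cantor set diagonal elements:** Randomness of the diagonal matters. Let the $h_n$ be the left endpoints of the $L=2^p$ intervals at step $p$ of the middle-thirds construction. Take $d=\ln2/\ln3$, $1<\gamma<2/d$ and $K=L^{(2-d\gamma)/(2-d)}$.

In rescaled units, every site satisfies $\rho(h_m,r)\ge c\min\{L,K(r/\Gamma)^d\}$. Then (4) forces $|h_m-\omega_i|\ge c\Gamma$, so $p_{im}\le C\Phi/K$ for all $i$ and $m$. Every state is extended up to $\gamma=2/d$, in agreement with the numerics of [6].

**Generic fractal diagonal elements:** For the Pareto law, take $\Gamma=L^{-(\gamma-1)/(2-d)}$ in the original units. Then $K=L^D$ with $D=(2-d\gamma)/(2-d)$, and

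$$T(x\Gamma)=x^{-d}/K\qquad(x\ge K^{-1/d}).\tag{11}$$

Thus (2) and (3) hold with $\kappa=D$ for $1<\gamma<2/d$. They also hold with an upper cutoff of order one on $s$, as used in [6]. Note that $1-2D=2\beta(\gamma-\gamma_*)$.

**Multifractal disorder:** In the log-normal model of [6], $s=L^{-\nu}$, where $\nu$ is Gaussian with mean $\nu_0\in(1,2)$ and variance $2(\nu_0-1)/\ln L$. Let $1<\gamma<2\nu_0$. Laplace's method verifies (2) and (3) with $\Gamma=L^{-a+o(1)}$ and $D=\gamma-2a$, where

$$\kappa=\frac{(\nu_0-a)^2}{4(\nu_0-1)},\qquad\gamma=\begin{cases}1+a,&0<a\le2-\nu_0,\\ 2a+\kappa,&2-\nu_0\le a<\nu_0.\end{cases}$$

Theorem 1(a) confirms the curve $D(\gamma)$ of [6]. Solving $\kappa=1/2$ locates the new transition:

$$\gamma_*=\begin{cases}1+\nu_0-\sqrt{2\nu_0-2},&1<\nu_0\le3/2,\\ \tfrac12+2\nu_0-2\sqrt{2\nu_0-2},&3/2\le\nu_0<2.\end{cases}$$

This value is always below $2$. Log-normal disorder keeps typical states extended beyond the usual Anderson point, yet it localizes some states before that point.

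**Statistics of the localized states:** We return to rescaled units and prove Theorem 2. Put

$$\mu=L/K^2=L^{1-2D},\qquad\Delta=K^{1/4},\qquad B=\lceil K\Phi\rceil.$$

By (11), $T(1/\Delta)\le1/\Delta$ and $T(\Delta)\le K^{-3/4}$.

**Lemma 3.** *Let $Y=\sum_{n\ge1}(s_1+\dots+s_n)^{-2}$ for an infinite sequence of Pareto spacings. For each $y>0$, we have $K\,\mathbb P(Y\le y)\to c_dy^\beta$. The limit is unchanged if one also requires $s_1>\Delta$.*

**Lemma 4.** *Fix $k\ge1$, $y<1$ and $w>0$. Let $h$ be deterministic, with $h_n=u$ on a set $\mathcal C$ of $k$ sites and $|h_n-u|\ge\Delta/2$ elsewhere. Suppose that $Y=\sum_{n\notin\mathcal C}(h_n-u)^{-2}\le y$. With probability $1-o(1)$, uniformly in $h$, there are $k$ eigenvectors whose restrictions to $\mathcal C$ form a matrix $\sqrt{1-Y}\,O+o(1)$ with $O$ orthogonal, and no other eigenvector has $p_{in}>w$ for any $n\in\mathcal C$.*

The factor $1-Y$ is the outlier overlap found by Capitaine [12] for mean-field deformations. Lemma 4 gives it without a limiting density of states.

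*Reduction to islands.* Use the upper-bound argument with $k=1/w$, so that $\ell=\lceil16\Phi/w\rceil$. The expected number of candidates is at most $\mu\Phi^C$. We discard three kinds of candidates.

1. Those within $B$ sites of an end. For these the bound gains a factor $CB/L$.
2. Those with an inner spacing above $1/\Delta$. The gain is $2\ell/\Delta$.
3. Those with a bounding spacing at most $\Delta$. Here the record list in (8) has $n_2-1\le\Phi^2\Delta^2$, so by (6) the gain is $C\Phi^2\Delta/\Gamma$.

The states assigned to these candidates number $o(\mu)$ in probability.

For an interval $\mathcal C=[m_1,m_2]$, put

$$Y_-=\sum_{n=1}^B(h_{m_1}-h_{m_1-n})^{-2},\qquad Y_+=\sum_{n=1}^B(h_{m_2+n}-h_{m_2})^{-2},\qquad Y_{\mathcal C}=Y_-+Y_+.$$

Among $n$ consecutive spacings, at least $n/(2K)$ exceed $\Gamma$, except with probability $e^{-n/(8K)}$. So, outside an event of probability $O(L^{-10})$, the terms with $n>B$ would add at most $4/\Phi$ to any of these sums, even for an infinite sequence. In particular, Lemma 3 applies to $Y_\pm$.

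Call $\mathcal C$ an *island* if:

- it has at most $2\ell$ sites and lies more than $B$ sites from the ends;
- its inner spacings are at most $1/\Delta$ and its bounding spacings exceed $\Delta$;
- $Y_{\mathcal C}\le1-w/2$.

If a remaining candidate carries $p_{im}>w$, then $|\omega_i-h_m|=o(\Delta)$. Lemma 1(ii) gives

$$Y_{\mathcal C}\le(1+o(1))F(\omega_i)\le1-w+o(1),$$

so the candidate is an island. By Lemma 1(i), no state has such a peak on two islands. Let $X_{\mathcal C}$ count the states with $p_{in}>w$ for some $n\in\mathcal C$. Then

$$N_w=\sum_{\text{islands }\mathcal C}X_{\mathcal C}+o(\mu)\quad\text{in probability}.\tag{12}$$

*Counting islands.* The variables $Y_-$, $Y_+$ and the inner spacings are independent. Fix $k$ and $y\le1-w/2$. By Lemma 3, a given interval of $k$ sites away from the ends is an island with $Y_{\mathcal C}\le y$ with probability

$$\frac{c_d^2+o(1)}{K^2}\int_0^y\beta x^{\beta-1}(y-x)^\beta\,\mathrm dx=\frac{A_dy^{2\beta}+o(1)}{K^2}.\tag{13}$$

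This probability is at most $C/K^2$, uniformly in $k$.

Restrict for now to sizes $k\le k_0$, and sort the islands by size and by finitely many bins of $Y_{\mathcal C}$. Each island indicator is independent of all those outside a neighborhood of $O(B)$ indicators. The sum of products of probabilities over neighboring pairs is $O(LB/K^4)=o(\mu)$.

Distinct islands are disjoint. For two of them, the outward-facing conditions $Y_\pm\le1$ have joint probability at most $C/K^2$. Between the islands there is either one shared bounding spacing or two different ones. The sum of joint probabilities over distinct neighboring pairs is therefore at most

$$C\mu\big[T(\Delta)+BT(\Delta)^2\big]=o(\mu).$$

The Chen–Stein theorem [13, Theorem 2] bounds the total variation distance between these indicators and independent Poisson variables of the same means by a constant times these two sums. In case (a), $\mu=e^{2\beta t}$, so the counts converge to independent Poisson variables. In case (b), their variances are $O(\mu)$, so they concentrate. In both cases (13) identifies the law of $Z=1-Y_{\mathcal C}$. The omitted values $Z<w/2$ give $\xi_k=0$.

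*States on the islands.* Condition on $h$. Making the levels of an island equal shifts the means of the Gaussian diagonal entries. It changes the law of $H$ by at most $C\ell^{3/2}/\Delta$ in total variation. After this change, the law is invariant under rotations of the island's coordinates.

Do this for any fixed number of islands of size at most $k_0$. Apply Lemma 4 to each, and then rotate each by an independent Haar matrix. The restricted eigenvectors become $\sqrt{1-Y_{\mathcal C}}\,U_{\mathcal C}+o(1)$, with independent Haar matrices $U_{\mathcal C}$. The limiting law of $Z$ has a density, so the errors do not affect the threshold $w$ in the limit.

This proves (a) for the part of (12) with $k\le k_0$. Applied to one and to two islands, it also gives (b) for that part by Chebyshev's inequality, because $X_{\mathcal C}\le k_0/w$.

It remains to control large islands. The weights of all eigenstates on a $k$-site island are at most one and sum to $k$. Rotation invariance therefore gives

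$$\mathbb E[X_{\mathcal C}\mid h]\le w^{-4}k^2\,\mathbb EU_{11}^8+\frac{Ck\ell^{3/2}}{w\Delta}\le\frac{C}{k^2},$$

where we used $\mathbb EU_{11}^8\le105/k^4$ and $k\le2\ell$. Likewise $\mathbb E\xi_k\le C/k^2$. Sizes $k>k_0$ thus contribute at most $C\mu/k_0$ in expectation. Letting $k_0\to\infty$ proves Theorem 2. ∎

**Discussion:** For the two random diagonals of [6], the fractal phase has two parts. In the first, every state is extended. In the second, a vanishing fraction of localized states is spread through the spectrum. A wave packet started on one of the sites in Theorem 1(c) has survival probability at least $(1-2/\ln L)^2$ at all times.

Kutlin and Khaymovich [14] argued that, in RP models with uncorrelated hopping, multifractality can only come from the diagonal. Theorem 1(d) gives a rigorous example for averaged moments. It also shows the limits of the effect: under (2) and (3), it comes from rare states and is absent for $1<q\le3$. We have not treated non-Gaussian hopping or the level statistics.

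## Supplementary material

### I. Derivation of Lemmas 1 and 2

*Proof of Lemma 1.* For $z=E+\mathrm i\eta$ with $\eta>0$, put

$$G=(H-z)^{-1},\qquad\omega=z+\operatorname{Tr}G,\qquad v=\operatorname{Im}\omega.$$

Let $G^{(n)}$ be the resolvent with site $n$ removed, and let $\lambda'_a$ be the ordered eigenvalues of that minor. Schur's formula gives $1/G_{nn}=h_n-\omega+e_n$, where

$$e_n=M_{nn}+\operatorname{Tr}G-\operatorname{Tr}G^{(n)}-\sum_a\frac{g_a^2-1}{\lambda'_a-z}.$$

Given the minor, the $g_a$ are independent standard Gaussians.

By Bernstein's inequality and a union bound, with probability at least $1-L^{-10}$ we have

$$|M_{nn}|\le C\ln L,\qquad\Big|\sum_{a\in I}(g_a^2-1)\Big|\le C\sqrt{|I|}\,\ln L$$

for every $n$ and every index interval $I$. For a nonnegative decreasing sequence $f_1,f_2,\dots$ placed on any such interval, in either direction, summation by parts gives

$$\Big|\sum_af_a(g_a^2-1)\Big|\le C\ln L\sum_a\frac{f_a}{\sqrt a}\le C\ln^{3/2}L\,\|f\|_2.$$

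The real and imaginary parts of $(\lambda'_a-z)^{-1}$ each split into at most four monotone pieces of constant sign. Also

$$|\operatorname{Tr}G-\operatorname{Tr}G^{(n)}|=|(G^2)_{nn}/G_{nn}|\le1/\eta.$$

Hence, simultaneously for all $n$ and $z$,

$$|e_n|\le C\ln^{3/2}L\,\big(1+1/\eta+\sqrt{v/\eta}\big).$$

The spectrum $(\lambda_a)$ of $H$ is almost surely simple. At $E=\lambda_i$, the quantity

$$\eta v=\eta^2+\sum_a\frac{\eta^2}{(\lambda_a-\lambda_i)^2+\eta^2}\tag{S1}$$

increases continuously from $1$ to $\infty$ with $\eta$. Define $\eta_i$, and with it $z_i,\omega_i,v_i$, by $\eta_iv_i=\Phi$. Since $v_i\ge\eta_i$, we have $v_i\ge\sqrt\Phi$. So $|e_n|\le\epsilon v_i$ with $\epsilon=C/\sqrt{\ln L}$, and

$$\operatorname{Im}G_{nn}(z_i)=(1+O(\epsilon))\frac{v_i}{|h_n-\omega_i|^2}.\tag{S2}$$

The inequality $p_{in}\le\eta_i\operatorname{Im}G_{nn}(z_i)$ now gives (i). It also gives $p_{in}\le(1+O(\epsilon))\eta_i/v_i$. Summing (S2) over $n$ gives $F(\omega_i)=(1+O(\epsilon))(1-\eta_i/v_i)$, and (ii) follows.

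For (iii), sum $G_{nn}$ over $n$ and use $F(\omega_i)\le2$ to get

$$z_i=\omega_i-\sum_n(h_n-\omega_i)^{-1}+O(\epsilon v_i).$$

If $\omega_i$ and $\omega_j$ lie within $r$ of $u$, then $v_i,v_j\le r$, and Cauchy–Schwarz gives

$$|z_i-z_j|\le|\omega_i-\omega_j|\Big(1+\sqrt{F(\omega_i)F(\omega_j)}\Big)+O(\epsilon r)\le7r.$$

For such $i$ we have $r\ge\sqrt\Phi$ and $\eta_i\ge\Phi/r$. By (S1), at most $2\Phi$ eigenvalues lie within $\Phi/r$ of $\lambda_i$. An interval of length $7r$ is covered by at most $8r^2/\Phi$ intervals of length $\Phi/r$, which proves (iii). ∎

*Proof of Lemma 2.* Let $r\ge R$, $|\omega_i-u|\le r$ and $|h_n-u|>2r$. Lemma 1(i) gives

$$p_{in}\le\frac{10\Phi}{(h_n-u)^2+R^2}.$$

Summing over $n$ with $r=R$ proves (i). For general $r\ge R$, the same sum shows that each such state has weight at least $1/2$ within distance $2r$ of $u$. So at most $2\rho(u,2r)$ states have $|\omega_i-u|\le r$. For $|h_m-u|\le R/2$ it follows that

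$$\sum_{i:|\omega_i-u|>R}p_{im}\le8\Phi\int_R^\infty2\rho(u,2r)\,\frac{2\,\mathrm dr}{r^3}=16\Phi\sum_n\max\big(R,\tfrac12|h_n-u|\big)^{-2}\le80\Phi F(u+\mathrm iR).$$

This is (ii). ∎

### II. Probability of an isolated level

*Proof of Lemma 3.* Let $X_t$ be the driftless stable subordinator whose jumps larger than $x$ occur at rate $x^{-d}$. Put $I=\int_0^\infty(1+X_t)^{-2}\,\mathrm dt$. Such functionals are treated in general in [15]. We compute $m(\sigma)=\mathbb EI^\sigma$ directly.

The Laplace exponent of $X$ is $\Gamma_E(1-d)\lambda^d$. Hence, for $p>d$,

$$\mathbb E\int_0^\infty(1+X_t)^{-p}\,\mathrm dt=\frac{\Gamma_E(p-d)}{\Gamma_E(1-d)\Gamma_E(p)}.$$

In particular $m(1)<\infty$. By scaling, the tail $I_t=\int_t^\infty(1+X_{t'})^{-2}\,\mathrm dt'$ equals $(1+X_t)^{-\alpha}$ times an independent copy of $I$. The identity $I^\sigma=\sigma\int_0^\infty I_t^{\sigma-1}(1+X_t)^{-2}\,\mathrm dt$ then yields

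$$m(\sigma)=\frac{\sigma\,\Gamma_E(\alpha\sigma)}{\Gamma_E(1-d)\Gamma_E(\alpha\sigma+d)}\,m(\sigma-1)\qquad(\sigma>0).$$

Letting $\sigma\downarrow0$ shows that $m(-1)<\infty$. The function

$$\widetilde m(\sigma)=\frac{\Gamma_E(\alpha\sigma+1)\,\Gamma_E(1/\alpha)}{[\alpha^2\Gamma_E(1-d)]^\sigma\,\Gamma_E(\sigma+1/\alpha)}$$

obeys the same recursion, and $\widetilde m(0)=1$. Thus $m/\widetilde m$ has period one and equals one at the nonnegative integers.

For $0\le\sigma\le1$, log-convexity and the recursion give $m(n+\sigma)/m(n)\sim[m(n+1)/m(n)]^\sigma$ as $n\to\infty$. Stirling's formula gives the same for $\widetilde m$. Hence $m=\widetilde m$, and $m(-\beta)=c_d$.

Now let $X^K$ keep only the jumps of $X$ above $K^{-1/d}$. They arrive at rate $K$ and, by (11), have the law of $s/\Gamma$. Let $S_n$ be their partial sums, and put

$$Y_K(x)=\frac1K\sum_{n\ge0}(x+S_n)^{-2},\qquad I_K(x)=\int_0^\infty(x+X^K_t)^{-2}\,\mathrm dt.$$

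Given $(S_n)$, the variable $I_K(x)$ has mean $Y_K(x)$ and variance at most $Y_K(x)/(Kx^2)$. As $K\to\infty$, it decreases to a variable with the law of $x^{-\alpha}I$. Therefore $Y_K(x)$ converges in law to $x^{-\alpha}I$. Markov's and Jensen's inequalities also give

$$\mathbb P(Y_K(x)\le y)\le y\,\mathbb EY_K(x)^{-1}\le y\,\mathbb EI_K(x)^{-1}\le y\,m(-1)\,x^\alpha.$$

Condition on $s_1=x\Gamma$. Since $\alpha>d$, dominated convergence gives

$$K\,\mathbb P(Y\le y)=d\int_{K^{-1/d}}^\infty\mathbb P(Y_K(x)\le y)\,\frac{\mathrm dx}{x^{1+d}}\ \longrightarrow\ \mathbb E(y/I)^{d/\alpha}=c_dy^\beta.$$

Requiring $s_1>\Delta$ only raises the lower limit of integration to $\Delta/\Gamma$, which also tends to zero. ∎

### III. Eigenstates of an island

*Proof of Lemma 4.* We use the random characteristics of [3], here on the real axis. On the sites outside $\mathcal C$, let $H'_t=\operatorname{diag}(h)+W_t$, where $W_t$ is a symmetric matrix Brownian motion with $W_1$ equal to the corresponding block of $M$. Define

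$$G_t=(H'_t-E_t)^{-1},\qquad\dot E_t=-\operatorname{Tr}G_t,\qquad E_0=u,\qquad Q_p=\operatorname{Tr}G_t^p.$$

Itô's formula gives $\mathrm dG=-G\,\mathrm dW\,G+G^3\,\mathrm dt$, and hence

$$\begin{aligned}
\mathrm dQ_1&=Q_3\,\mathrm dt+\mathrm d\mathcal M_1,\\
\mathrm dQ_2&=(Q_2^2+3Q_4)\,\mathrm dt+\mathrm d\mathcal M_2,\\
\mathrm dQ_4&=(4Q_2Q_4+2Q_3^2+10Q_6)\,\mathrm dt+\mathrm d\mathcal M_4.
\end{aligned}$$

The $\mathcal M_p$ are local martingales with $\mathrm d\langle\mathcal M_p\rangle=2p^2Q_{2p+2}\,\mathrm dt$. Initially $Q_2=Y$ and $Q_4\le4/\Delta^2$.

Stop when $Q_2$ reaches $1/(1-y)$ or $Q_4$ reaches $1/\Delta$. Until then $\|G\|$ is bounded, so the flow is well defined. Since $Q_3^2\le Q_2Q_4$ and $Q_6\le Q_2Q_4$, the stopped process $e^{-16t/(1-y)}Q_4$ is a supermartingale. So $Q_4$ causes a stop by time $1$ with probability $O(1/\Delta)$.

Before the stop, $Q_3,Q_4,\mathcal M_1,\mathcal M_2$ are $o(1)$ in probability, uniformly for $t\le1$. Gronwall's inequality gives

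$$Q_2(t)=\frac{Y}{1-tY}+o(1)\le\frac{y}{1-y}+o(1).$$

With probability $1-o(1)$ there is therefore no stop, and $Q_1$ is constant up to $o(1)$. At time $1$,

$$\|G_1\|\le\Delta^{-1/4},\qquad1+Q_2=\frac1{1-Y}+o(1),\qquad E_1+Q_1=u+o(1).\tag{S3}$$

Let $\Xi$ be the $(L-k)\times k$ Gaussian block that couples $\mathcal C$ to the other sites. It is independent of the flow. Write $G'(E)=(H'_1-E)^{-1}$, and consider the Schur complement

$$S(E)=u-E+M_{\mathcal C\mathcal C}-\Xi^{\mathsf T}G'(E)\,\Xi.$$

Given the flow, $\Xi^{\mathsf T}G_1^p\Xi$ has mean $Q_p\mathbb 1$, and its entries have variance at most $2Q_{2p}$. By (S3), $S(E_1)$ is bounded in probability. Since $\Phi\|G_1\|\to0$, we also have

$$\mathbb 1+\Xi^{\mathsf T}G'(E)G'(E')\,\Xi=\frac{\mathbb 1}{1-Y}+o(1)\tag{S4}$$

uniformly for $E,E'$ within $\Phi$ of $E_1$. The resolvent identity then gives

$$S(E)=S(E_1)-(E-E_1)\Big[\frac{\mathbb 1}{1-Y}+o(1)\Big].$$

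Thus $S$ is positive definite on $[E_1-\Phi,E_1-\Phi/2]$ and negative definite on $[E_1+\Phi/2,E_1+\Phi]$. The matrix $H'_1$ has no eigenvalue within $\Phi$ of $E_1$. By additivity of inertia, $H$ has exactly $k$ eigenvalues within $\Phi$ of $E_1$, and all of them lie within $\Phi/2$.

Their eigenvectors have the form $(\varphi_i,-G'(\lambda_i)\Xi\varphi_i)$. Orthonormality and (S4) give

$$\varphi_i^{\mathsf T}\varphi_j=(1-Y)\delta_{ij}+o(1),$$

and polar decomposition proves the first assertion.

Each of these states has an intensity of at least $(1-y)/(2k)$ on some site of $\mathcal C$. By Lemma 1(i) and (iii), any state with an intensity above $w$ on $\mathcal C$ has its eigenvalue within $O(\sqrt\Phi)$ of theirs. That eigenvalue lies within $\Phi$ of $E_1$, so the state is one of the $k$. ∎
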